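# The Action-Gap Phenomenon Can Fail for an Open Set of Smooth Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Markov decision process has action-gap regularity with exponent $\zeta$, an error $\varepsilon$ in the action-value function costs the greedy policy only $O(\varepsilon^{1+\zeta})$. In a one-step problem, almost every shift of one action's reward gives $\zeta\ge1$, so one may hope to drop the regularity assumption for typical rewards. We show that this is impossible among smooth rewards. For every discount factor $\gamma>1/2$ we construct a smooth two-action transition kernel with bounded concentrability, and an open set of smooth rewards, none of which has a positive exponent. For each of these rewards the worst-case greedy loss is $\varepsilon^{1+o(1)}$, and no learner with $n$ samples attains loss $O(n^{-1/2-c})$, $c>0$, uniformly over nearby kernels. A second kernel keeps the exponent at most $1/d$ on an open set of rewards for a whole interval of discount factors, which may start anywhere above $2^{-1/(2d)}$. The value $1/2$ cannot be lowered: for $\gamma<1/2$, almost every shift gives quadratic loss. The kernels are specially designed and are held fixed while the reward varies.

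## 1 Introduction

This paper identifies a limit on how far the action-gap theorem of Farahmand [1] can be extended. That theorem assumes that the two actions are within $t$ of each other in value, without being tied, with probability $O(t^\zeta)$. It concludes that a policy which is greedy with respect to an $\varepsilon$-accurate action-value function loses $O(\varepsilon^{1+\zeta})$. The question of how $\zeta$ depends on the kernel and the reward is left open in [1].

A single problem with $\zeta=0$ is easy to produce: choose the reward so that many states are nearly tied. Such an example says little, because it can be fragile. In a contextual bandit, a constant bonus for one action translates the distribution of the signed gap. A distribution function is differentiable almost everywhere, so almost every bonus gives $\zeta\ge1$. If some smooth perturbation always had this effect in sequential problems, slow rates would be accidents of the reward.

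We show that the dynamics can enforce near-ties that no small smooth change of the reward removes. To see how, suppose that choosing an action now makes the opposite action optimal at certain later times. If $\gamma>1/2$, the later uses can offset the present one exactly, and a constant bonus cancels from the gap. A bonus that distinguishes the present state from the later ones would still break the tie. In a continuous space, however, the later states can lie at distance of order $h$ from the present one. We arrange for their signed contributions to reproduce *every* smooth function at the present state up to $O(h^k)$, for every $k$. A set of probability about $h^2$ then has gap $O(h^k)$, whatever the perturbation.

The closest earlier work is by Hu, Kallus, and Uehara [2]. They impose a margin condition on discounted occupancy measures and verify exponent $1$ under density and derivative conditions. They also suggest, as a heuristic, that this exponent is generic in continuous state spaces. Our examples show that this fails if "generic" refers to the smooth reward and the discount factor for a given smooth kernel. Audibert and Tsybakov [3] and Wang, Blanchet, and Glynn [4] obtain minimax rates under margin conditions, and Kolomeytsev [5] proves sharpness of an action-gap exponent in an error propagation bound. These lower bounds choose a hard instance from a class with a prescribed exponent. Ours hold at every reward in an open set.

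Several of our tools come from elsewhere. The reproducing weights are those of Seeley's extension operator [6]. The sensitivity of a gap to a constant bonus is the marginal work of restless bandit theory (Niño-Mora [7]), where a discount below $1/2$ is a known sufficient condition for indexability [8, 9]. Multiple roots of power series with bounded coefficients were studied by Beaucoup et al. [10]. Encoding a polynomial in the discount factor as a difference of values is a familiar device; see Allamigeon et al. [11].

Theorem 1 gives an open set of rewards with no action-gap phenomenon, and Theorem 2 lets the discount factor vary as well. We then turn to $\gamma<1/2$. There the loss is quadratic for almost every bonus (Theorem 3), although the assumption of [1] can still have an arbitrarily small exponent on an open set of rewards (Theorem 4).

## 2 Notations

We consider Markov decision processes (MDPs) $(\mathcal X,\mathcal A,P,r,\gamma)$ with $\mathcal A=\{-1,+1\}$, a bounded measurable reward $r$, and $0<\gamma<1$. The optimal value function, action-value function, and policy are $V^*$, $Q^*$, and $\pi^*$. The signed gap and the action gap are
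$$G(x)=Q^*(x,+1)-Q^*(x,-1),\qquad \mathbf g(x)=|G(x)|.$$
For an initial distribution $\rho$, let $\mathrm{Loss}(\pi;\rho)=\int(V^*-V^\pi)\,d\rho$. Telescoping the Bellman equation gives, for any policy,
$$\mathrm{Loss}(\pi;\rho)=\sum_{m\ge0}\gamma^m\,\mathbb E\big[\mathbf g(X_m)\,\mathbb I\{A_mG(X_m)<0\}\big].\tag{1}$$
If $\|\hat Q-Q^*\|_\infty\le\varepsilon$, the greedy policy $\hat\pi$ of $\hat Q$ agrees with $\pi^*$ wherever $\mathbf g>2\varepsilon$. In particular, its loss is at most $2\varepsilon/(1-\gamma)$.

Let $\rho^*$ be the stationary distribution of $\pi^*$. The results of [1] rest on two hypotheses. The first is the following.

**Assumption A1 (exponent $\zeta$).** There is $c_g$ such that $\mathbb P_{\rho^*}(0<\mathbf g(X)\le t)\le c_gt^\zeta$ for all $t>0$.

The second is finiteness of $C(\rho,\rho^*)=\sup_\pi\sum_m\gamma^mc(m;\pi)$, where $c(m;\pi)=\|d(\rho(P^\pi)^m)/d\rho^*\|_\infty$ and $\pi$ ranges over stationary policies.

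A function is *smooth* if it and all its derivatives are bounded. A kernel is *smooth* if $x\mapsto\int f\,dP(\cdot|x,a)$ is smooth for every smooth $f$. We write $\mathcal B(r_0,\delta)$ for the set of rewards $r_0+\varphi$ in which $\varphi(\cdot,\pm1)$ are smooth, and these functions and their first partial derivatives have supremum norm below $\delta$. Higher derivatives need not be small.

Our examples have *restarts*: $P=\eta\mu+(1-\eta)P_\circ$ for some $\eta\in(0,1)$, distribution $\mu$, and kernel $P_\circ$. Put $\beta=\gamma(1-\eta)$. We use three consequences.

First, the restart term in the Bellman equation is a constant. Hence $G$ is also the signed gap of the MDP with kernel $P_\circ$ and discount $\beta$.

Second, the stationary distribution is unique:
$$\rho^*=\sum_{j\ge0}\eta(1-\eta)^j\mu(P_\circ^{\pi^*})^j\ \ge\ \eta\mu .\tag{2}$$
Similarly, $\mu(P^\pi)^m$ is a mixture of the measures $\mu(P_\circ^\pi)^j$, $j\le m$, with weights at most $(1-\eta)^j$. Thus, for $\rho=\mu$,
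$$\mu(P_\circ^\pi)^j\le\Lambda\,\mu(P_\circ^{\pi^*})^j\ \text{ for all }j\le m\quad\Longrightarrow\quad c(m;\pi)\le\Lambda/\eta.\tag{3}$$

Third, the law of $X_1$ dominates $\eta\mu$. By (1), for every $\rho$ and every stationary, possibly randomized, policy,
$$\mathrm{Loss}(\pi;\rho)\ge\gamma\eta\int\mathbf g(x)\,\pi\big(\{a:aG(x)<0\}\,\big|\,x\big)\,d\mu(x).\tag{4}$$

## 3 Lower Bound Theorems

We want to rule out the assumption of the action-gap theorem, its conclusion, and a fast rate by any other method. The next definition collects these requirements.

**Definition 1** (Hardness). *An MDP with restarts is $\zeta$-hard if there is $c>0$ such that the following hold for every $\rho$.*

*(A) For all small $t>0$, $\ \mathbb P_{\rho^*}(0<\mathbf g(X)\le t)\ge ct^\zeta$.*

*(B) For all small $\varepsilon>0$, the greedy policy of $\hat Q(x,a)=Q^*(x,a)-\varepsilon a$ has loss at least $c\varepsilon^{1+\zeta}$.*

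*(C) For all large $n$, there is a smooth kernel $\tilde P$, within total variation $n^{-1/2}$ of $P$ at every $(x,a)$, with the following property. Let an algorithm know $r,\gamma,\rho$ and both kernels, observe $n$ transitions at adaptively chosen state-action pairs, and output a stationary, possibly randomized, policy. Under at least one of the two kernels, its expected loss is at least $cn^{-(1+\zeta)/2}$.*

By (A), a $\zeta$-hard MDP violates Assumption A1 for every exponent above $\zeta$.

**Theorem 1.** *Let $\gamma\in(1/2,1)$. There are a compact Euclidean box $\mathcal X$, a smooth kernel $P$ with restart distribution $\mu$, a reward $r_0$ linear in the state, and $\delta>0$ with the following property. For every $r\in\mathcal B(r_0,\delta)$, the MDP has $C(\mu,\rho^*)<\infty$ and is $\zeta$-hard for every $\zeta>0$.*

**Theorem 2.** *Let $d\ge2$ be an integer and $2^{-1/(2d)}<\gamma_0<1$. There are $\mathcal X,P,\mu,r_0,\delta$ of the same kind with the following property. For every $\gamma\in[\gamma_0,1)$ and every $r\in\mathcal B(r_0,\delta)$, the MDP has $C(\mu,\rho^*)<\infty$ and is $\zeta$-hard for every $\zeta>1/d$.*

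Both theorems come from one construction. It needs a set of reproducing weights and a polynomial.

**Lemma 1** (after Seeley [6]). *For each $M>1$ there are numbers $\kappa_j=(-1)^j|\kappa_j|$, $j\ge0$, with $\sum_j\kappa_j=1$ and $\sum_j|\kappa_j|M^{jk}<\infty$ for every $k$, such that for smooth $f$ on $[0,\infty)$ and $k\ge1$,*
$$\Big|\sum_j\kappa_jf(M^j)-f(0)\Big|\le\frac{\|f^{(k)}\|_\infty}{k!}\sum_j|\kappa_j|M^{jk}.\tag{5}$$
*Moreover, $K=\sum_j|\kappa_j|$ tends to $1$ as $M\to\infty$.*

*Proof.* Take the Taylor coefficients of the entire function
$$F(z)=\prod_{l\ge1}\frac{1-zM^{-l}}{1-M^{-l}}.$$
They alternate in sign, so $\sum_j|\kappa_j|M^{jk}=F(-M^k)<\infty$ and $K=F(-1)\to1$. We have $F(1)=1$ and $\sum_j\kappa_jM^{jl}=F(M^l)=0$ for $l\ge1$. Taylor's formula for $f$ at $0$ now gives (5). $\square$

**Lemma 2.** *Suppose that $d=1$ and $1/2<u_0<1$, or that $d\ge2$ and $2^{-1/(2d)}<u_0<1$. There is a polynomial $W(u)=1+\sum_{m=1}^Nw_mu^m$ with all $|w_m|<1$ such that $W(u)\sim c_0(u_0-u)^d$ as $u\to u_0$, for some $c_0>0$.*

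*Proof.* For $d=1$, choose $N$ with $\sum_{m=1}^Nu_0^m>1$, and let every $w_m$ be minus the reciprocal of this sum.

For $d\ge2$, consider
$$B(u)=u_0^{-d}\Big(\frac{u_0-u}{1-u_0u}\Big)^d=1+\sum_{m\ge1}B_mu^m.$$
Its modulus on the unit circle is $u_0^{-d}$. By Parseval's identity, $\sum_{m\ge1}B_m^2=u_0^{-2d}-1<1$. To its Taylor polynomial of degree $N\ge d$, add the unique combination of $u,\dots,u^d$ that makes all derivatives of order below $d$ vanish at $u_0$. This correction tends to zero as $N\to\infty$, since $B$ vanishes to order $d$ there. For large $N$, the nonconstant coefficients therefore have modulus below $1$, and the $d$-th derivative at $u_0$ has the sign of $B^{(d)}(u_0)\neq0$. $\square$

**The construction.** Fix $M>1$, $\eta\in(0,1)$, a polynomial $W(u)=1+\sum_{m=1}^Nw_mu^m$ with $|w_m|<1$, and a smooth function $q:[0,1]\to[0,1)$. A state is
$$x=(y,h,b,v_0,\dots,v_N)\in[-1,1]\times[0,1]^2\times[-1,1]^{N+1}.$$
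We call $(y,h,b)$ the *context*, and we call $x$ *empty* if all $v_i=0$. The restart distribution $\mu$ is uniform on the empty states. The nominal reward is
$$r_0(x,a)=a(y+v_0).$$
The kernel $P_\circ$ keeps the context and draws fresh noise:

- an integer $J\ge0$ with $\mathbb P(J=j)=|\kappa_j|/K$;
- a sign $\chi$ with $\mathbb E[\chi\,|\,J]=(-1)^Jq(b)$;
- independently of $(J,\chi)$, a word $\omega\in\{\pm1\}^{N+1}$ whose partial products $\Omega_m=\omega_0\cdots\omega_{m-1}$ are independent, with $\mathbb E\Omega_m=w_m$ for $1\le m\le N$ and $\mathbb E\Omega_{N+1}=0$.

Note that $\omega_N$ is a fair sign. Put $v_{N+1}=0$ and $\ell_i=3v_{i+1}+\omega_ih$. Under action $a$, the next state has
$$v_0'=a\chi\tanh(M^J\ell_0),\qquad v_i'=\tanh(M^J\ell_i)\quad(1\le i\le N).\tag{6}$$
All moments of $M^J$ are finite, so we may differentiate under the expectation, and $P$ is smooth. The action affects only the sign of $v_0'$, and $v_0$ does not appear on the right side of (6).

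Let $L(x)=h+\sum_i|v_i|$. Along any trajectory of $P_\circ$ from $x$,
$$\mathbb E\,L(X_m)^k\le C_kL(x)^k\qquad(m\ge0,\ k\ge1),\tag{7}$$
where $C_k$ depends only on $M,N,k$. Indeed, with superscripts denoting time, (6) gives the bound
$$\|v_i^{(m)}\|_k\le\|M^J\|_k\big(3\|v_{i+1}^{(m-1)}\|_k+h\big)$$
on $L_k$-norms. At most $N+1$ applications reach either time $0$ or index $N+1$.

Set
$$\Lambda_0=(N+3)3^{N^2},\qquad\delta=\min\Big\{\frac14,\ \frac{\eta}{10\,C_1\Lambda_0}\Big\},$$
and fix any $r\in\mathcal B(r_0,\delta)$. Let $D(y,h,b)=r(x,+1)-r(x,-1)$, where $x$ is the empty state with this context. Each of $|D-2y|$, $|\partial_yD-2|$, and $|\partial_hD|$ is at most $2\delta$. Hence $D(\cdot,0,b)$ has a unique zero $y_*(b)\in[-\delta,\delta]$, which is continuous in $b$.

Call a context *admissible* if $h>0$ and $2\delta h\le y-y_*(b)\le3\delta h$. This window for $y$ lies in $[-1,1]$. The derivative bounds and $\delta\le1/4$ give
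$$\delta h\le D(y,h,b)\le10\,\delta h\qquad\text{for admissible contexts}.\tag{8}$$

The next lemma is the main step. It says that, to all orders in $h$, the reward enters the gap only through the single number $D$.

**Lemma 3** (Gap Formula). *For every $k\ge2$ there is $R_k>0$ such that, for every $\gamma$ and every empty state with admissible context,*
$$\Big|G(x)-W\Big(\frac{\beta q(b)}K\Big)D(y,h,b)\Big|\le R_kh^k.$$
*The constant $R_k$ depends only on $k,r,M,N,\eta$.*

*Proof.* We work with the kernel $P_\circ$ and the discount $\beta$, and we fix an admissible context.

**An invariant set.** Call a state *settled* if
$$|v_i|\ge2h/3\quad(0\le i\le N),\qquad|v_{i+1}|\le3^{N-1-i}|v_i|\quad(0\le i<N).$$
Every successor of an empty state is settled, since all $|v_i'|$ equal $\tanh(M^Jh)\ge\tanh h\ge2h/3$.

Now consider a settled state. For $i<N$, the number $\ell_i$ has the sign of $v_{i+1}$, and
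$$h\le\tfrac32|v_{i+1}|\le|\ell_i|\le\tfrac92|v_{i+1}|.$$
Also $|\ell_N|=h$. It follows that $|\ell_{i+1}|\le3^{N-1-i}|\ell_i|$ for all $i<N$. Since $\tanh(\lambda s)\le\lambda\tanh s$ for $\lambda\ge1$ and $s\ge0$, the successor is settled too. Every settled state satisfies $L(x)\le\Lambda_0|v_0|$.

**The optimal action at settled states.** Let $r_*$ be the common reward of the two actions at the empty state with context $(y_*(b),0,b)$. Put $\bar r(x,a)=r_*+av_0$. Future values of $|v_0|$ do not depend on the actions, so the signed gap for the reward $\bar r$ is $2v_0$. On all states with our context,
$$|r-\bar r|\le(1+\delta)\,3\delta h+\delta L\le5\delta L.$$
By (7) and $1-\beta\ge\eta$, the optimal action-value functions for $r$ and $\bar r$ differ at $x$ by at most $5\delta C_1L(x)/\eta$. At a settled state, therefore,
$$|G(x)-2v_0|\le10\,\delta C_1\Lambda_0|v_0|/\eta\le|v_0|.$$
So the unique optimal action is $\operatorname{sign}v_0$.

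**The two trajectories.** Start at the empty state, take $A_0=\pm1$, and act optimally afterwards. Use the same noise $(J_m,\chi_m,\omega^{(m)})_{m\ge1}$ for both choices of $A_0$. Let $\ell^{(m)}$ be the vector used in the $m$-th transition, which is the same for both, and let $\sigma_m=\operatorname{sign}\ell_0^{(m)}$. Signs move down one index per step, so
$$\sigma_m=\omega^{(1)}_{m-1}\quad(m\le N+1),\qquad\sigma_m=\omega_N^{(m-N)}\quad(m>N+1).$$
Thus $S_m=\sigma_1\cdots\sigma_m$ depends only on the words. Its mean is $w_m$ for $m\le N$ and $0$ for $m>N$.

By (6) and the previous step, $A_m=A_{m-1}\chi_m\sigma_m$, and hence
$$A_m=A_0\,\chi_1\cdots\chi_m\,S_m.$$
The two trajectories always take opposite actions, and their states differ only in the sign of $v_0$.

For $z\in\mathbb R^{N+1}$, define the smooth function
$$\begin{aligned}\Phi(z)={}&r\big((y,h,b,\tanh z_0,\tanh z_1,\dots,\tanh z_N),+1\big)\\&-r\big((y,h,b,-\tanh z_0,\tanh z_1,\dots,\tanh z_N),-1\big).\end{aligned}$$
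Its derivatives are bounded uniformly in the context, and $\Phi(0)=D$. Put $Z_m=(|\ell_0^{(m)}|,\ell_1^{(m)},\dots,\ell_N^{(m)})$. At time $m\ge1$, the reward of the trajectory with $A_0=+1$ minus that of the other is
$$\Delta_m=\chi_1\cdots\chi_m\,S_m\,\Phi(M^{J_m}Z_m).$$

**Averaging.** The pair $(J_m,\chi_m)$ is independent of $(Z_m,S_m,\chi_1,\dots,\chi_{m-1})$. For fixed $z$, applying (5) to $s\mapsto\Phi(sz)$ gives
$$\mathbb E\big[\chi_m\Phi(M^{J_m}z)\big]=\frac{q(b)}K\sum_j\kappa_j\Phi(M^jz)=\frac{q(b)}KD+O(\|z\|_1^k).$$
Since $\|Z_m\|_1\le(N+3)L(X_{m-1})$, inequality (7) gives $\mathbb E\|Z_m\|_1^k=O(h^k)$, uniformly in $m$ and in the law of the words. Each $\chi_i$ has mean $q(b)/K$ and is independent of the words. Therefore
$$\mathbb E\Delta_m=\Big(\frac{q(b)}K\Big)^m\,\mathbb E[S_m]\,D+O(h^k).$$
Substituting into $G(x)=D+\sum_{m\ge1}\beta^m\mathbb E\Delta_m$ proves the lemma. $\square$

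*Proof of Theorems 1 and 2.*

**Choice of parameters.** Write $U(b)=\beta q(b)/K$ and
$$I_s=\{b\in[0,1]:U(b)\ge1/2,\ s\le W(U(b))\le2s\}.$$
Let $\zeta_*=0$ for Theorem 1 and $\zeta_*=1/d$ for Theorem 2. We arrange that, for small $s$, the Lebesgue measure of $I_s$ satisfies
$$|I_s|\ge c\,s^{\zeta_*}/\log^2(1/s).\tag{9}$$
Here and below, $c$ denotes positive constants. If $W$ comes from Lemma 2 and $s$ is small, then $b\in I_s$ whenever
$$(1.2\,s/c_0)^{1/d}\le u_0-U(b)\le(1.8\,s/c_0)^{1/d}.\tag{10}$$

For Theorem 1, take $d=1$ and $u_0\in(1/2,\gamma)$. Choose $\eta$ small and $M$ large so that $Ku_0<\beta$. Let
$$q(b)=\frac{Ku_0}{\beta}\big(1-e^{-1/b}\big),$$
extended smoothly to $b=0$. Then $u_0-U(b)=u_0e^{-1/b}$. Condition (10) defines an interval of length at least $c/\log^2(1/s)$.

For Theorem 2, take $u_0\in(2^{-1/(2d)},\gamma_0)$. Choose $\eta$, $M$, and $q_0<1$ with $Ku_0<\gamma_0(1-\eta)q_0$, and let $q(b)=q_0b$. Neither the kernel nor $\delta$ depends on $\gamma$. For every $\gamma\ge\gamma_0$, the map $U$ is linear with slope in $(u_0,1)$. Condition (10) defines an interval of length at least $cs^{1/d}$.

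**Concentrability.** Start from $\mu$ and take $j\ge1$ steps of $P_\circ$. Given the context and all the variables $J$ and $\omega$, the state is determined up to the sign of $v_0$, regardless of the policy. Because of $\chi_j$, each sign has conditional probability between $(1-\bar q)/2$ and $(1+\bar q)/2$, where $\bar q=\max q<1$. By (3),
$$c(m;\pi)\le\frac{1+\bar q}{\eta(1-\bar q)}\qquad\text{for all }m\text{ and }\pi.$$

**A large set of near-ties.** Given $\zeta>\zeta_*$, fix $k$ so large that
$$\frac k{k-1}\Big(1+\zeta_*+\frac3k\Big)\le1+\zeta.\tag{11}$$
For small $s$, put
$$h_s=\Big(\frac{\delta s}{2R_k}\Big)^{1/(k-1)},\qquad t_s=\frac{\delta sh_s}4.$$
Let $E_s$ be the set of empty states with admissible context, $b\in I_s$, and $h_s/2\le h\le h_s$. On $E_s$, the error in Lemma 3 is at most $\delta sh/2$. With (8), this gives
$$t_s\le G(x)\le82\,t_s\qquad(x\in E_s).\tag{12}$$
Integrating over the context, we find $\mu(E_s)=\frac3{16}\delta h_s^2|I_s|$.

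The number $t_s$ is a constant multiple of $s^{k/(k-1)}$, and $h_s$ is a constant multiple of $t_s^{1/k}$. Also $t_s\le s$. So (9) yields, for small $s$,
$$\mu(E_s)\ge c\,t_s^{\zeta_*+3/k}\ge c\,t_s^\zeta.\tag{13}$$

**Properties (A) and (B).** For (A), choose $s$ with $t=82t_s$ and combine (2), (12), and (13). For (B), choose $s$ with $\varepsilon=42t_s$. The estimated signed gap $G-2\varepsilon$ is negative on $E_s$, so the greedy policy errs throughout $E_s$. By (4), its loss is at least $\gamma\eta\,t_s\mu(E_s)\ge c\varepsilon^{1+\zeta}$.

**Property (C).** We use the two-point method [12]. Put $\theta=\sqrt{(1-w_1^2)/(2n)}$ and $s=\theta/6$. Let $\tilde P$ be the same construction with $w_1$ replaced by $w_1-\theta$, which is allowed for large $n$. Its total variation distance from $P$ is at most $\theta/2$.

Lemma 3 applies to $\tilde P$ with the same $\delta$ and $R_k$, and with the polynomial $W(u)-\theta u$. For $b\in I_s$, the value of this polynomial at $U(b)$ is at most $2s-3s=-s$. The signed gap under $\tilde P$ is therefore at most $-t_s$ on $E_s$. The two kernels have opposite optimal actions there, and (4) shows that every stationary policy satisfies
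$$\mathrm{Loss}_P(\pi;\rho)+\mathrm{Loss}_{\tilde P}(\pi;\rho)\ge\gamma\eta\,t_s\,\mu(E_s).\tag{14}$$

The kernels differ only in the law of the sign $\Omega_1$. The $\chi^2$-divergence of its new law from its old law is $\theta^2/(1-w_1^2)=1/(2n)$, and this bounds the Kullback–Leibler divergence. By data processing and the chain rule, the two laws of the algorithm's output have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Integrate (14) against the minimum of these two laws. One of the expected losses must be at least $\gamma\eta\,t_s\mu(E_s)/4$. By (11) and the first inequality in (13), this is at least $cn^{-(1+\zeta)/2}$. $\square$

Theorem 1 is as strong as possible in the exponent, because the greedy loss never exceeds $2\varepsilon/(1-\gamma)$. It also limits the other bounds of [1]. The estimate in (B) has error exactly $\varepsilon$ in every $L_p$-norm. Its Bellman residual is at most $2\varepsilon$, so approximate value iteration with errors of that size may remain at it forever. Since every normalized discounted occupancy measure dominates $\gamma(1-\gamma)\eta\mu$, the margin condition of [2] fails along with Assumption A1.

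Theorem 2 shows that a small exponent does not require a coincidence between the kernel and the discount factor. For example, one kernel forces $\zeta\le1/6$ on an open set of rewards for all $\gamma\ge0.95$. Taking $d$ as large as the theorem allows gives $\zeta=O(1-\gamma_0)$ as $\gamma_0\to1$.

## 4 Discount Factors Below One Half

The goal of this section is to show that the threshold in Theorem 1 cannot be lowered, and that below it Assumption A1 can misjudge the loss. When $\gamma<1/2$, later actions cannot offset the present one. We combine this observation from indexability theory [8, 9] with a convexity argument in the spirit of the isolation lemma [13].

**Theorem 3.** *Consider any two-action MDP with bounded reward $r$ and $\gamma<1/2$, and any $\rho$. For almost every $\lambda\in\mathbb R$ there is $C_\lambda<\infty$ such that, for the reward $r(x,a)+\lambda a$ and every $\hat Q$,*
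$$\mathrm{Loss}(\hat\pi;\rho)\le C_\lambda\|\hat Q-Q^*\|_\infty^2.$$

*Proof.* The optimal return $\Psi(\lambda)$ from $\rho$ is convex and Lipschitz in $\lambda$. Its monotone derivative is differentiable almost everywhere. So for almost every $\lambda$ there is $C$ with
$$\Psi(\lambda+s)+\Psi(\lambda-s)-2\Psi(\lambda)\le Cs^2\qquad(s>0).$$
Fix such a $\lambda$ and $t>0$. Let $\tau\in[0,\infty]$ be the first time at which $\pi^*$ visits $\{\mathbf g\le t\}$. Let $\pi_\pm$ follow $\pi^*$, except that it plays $\pm1$ at time $\tau$.

By (1), the losses of $\pi_+$ and $\pi_-$ sum to at most $t\,\mathbb E\gamma^\tau$. The value of $\mathbb E\sum_m\gamma^mA_m$ under $\pi_+$ exceeds its value under $\pi_-$ by at least $\nu\,\mathbb E\gamma^\tau$, where $\nu=2-2\gamma/(1-\gamma)>0$. Using $\pi_\pm$ to bound $\Psi(\lambda\pm s)$ from below, we get
$$(s\nu-t)\,\mathbb E\gamma^\tau\le Cs^2.$$
The choice $s=2t/\nu$ gives $\mathbb E\gamma^\tau\le4Ct/\nu^2$.

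Now take $t=2\|\hat Q-Q^*\|_\infty$. The greedy policy agrees with $\pi^*$ before time $\tau$, and each later mistake costs at most $t$. Its loss is at most $t\,\mathbb E\gamma^\tau/(1-\gamma)=O(t^2)$. $\square$

Thus, for $\gamma<1/2$, property (B) with $\zeta<1$ cannot hold throughout any ball of rewards. The proof makes no claim about Assumption A1, and the next example shows why. An optimal policy can perform a bisection search for its own decision boundary. The stationary distribution gives substantial weight to the late stages of this search, whereas the discounted loss does not.

**Theorem 4.** *Let $\gamma<1/2$ and $\zeta_0>0$. There are a smooth kernel on $\mathbb R\times[0,1]$ with restart distribution $\mu$, a smooth reward $r_0$, and $\delta>0$ such that the following hold for every $r\in\mathcal B(r_0,\delta)$. We have $C(\mu,\rho^*)<\infty$, and Assumption A1 fails for every $\zeta>\zeta_0$. Nevertheless, as $\varepsilon\to0$,*
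$$\sup_{\|\hat Q-Q^*\|_\infty\le\varepsilon}\mathrm{Loss}(\hat\pi;\mu)=\Theta(\varepsilon^2).$$

*Proof.* Let $P_\circ$ send $(y,h)$ to $(y-ah,\,2h/3)$. Define $\eta$ by $1-\eta=(2/3)^{\zeta_0}$, and restart at $(Y,1)$, where $Y$ has density $f(y)=e^{-|y|}/2$. Let $r_0=aS(y)$, where $S$ is smooth, nondecreasing, $1$-Lipschitz, and equal to $y$ on $[-10,10]$. Choose $\delta\le1/4$ so that $\alpha=\gamma(1+\delta)/(1-\gamma)$ satisfies $\alpha+2\delta<1$.

**The gap.** Let $V_\circ$ be the optimal value function for $(P_\circ,\beta)$. Applying the same action sequence from two starting points shows that $V_\circ$ is $(1+\delta)/(1-\beta)$-Lipschitz in $y$. Write $G=D+\Gamma$, where $D=r(\cdot,+1)-r(\cdot,-1)$ and
$$\Gamma(y,h)=\beta\big[V_\circ(y-h,2h/3)-V_\circ(y+h,2h/3)\big].$$
Then $|\Gamma|\le2\alpha h$, and $\Gamma$ is $2\alpha$-Lipschitz in $y$. On $[-10,10]$, the function $G(\cdot,h)$ therefore increases at a rate between $2(1-\delta-\alpha)>0$ and $4$. For $|y|\ge10$, it has the sign of $y$ and modulus above $18$. In particular, it has a single zero, and $\pi^*$ is a threshold policy.

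**Densities.** After $j$ steps of $P_\circ$ from $\mu$, we have $h=(2/3)^j$, and $y$ has undergone one of $2^j$ shifts of size at most $3$. Under any policy, its density is at most $2^je^3f$.

Under a threshold policy, every $y'$ has a one-step preimage among $y'\pm h$. Since $f(y\pm h)\ge e^{-h}f(y)$, induction shows that the density under $\pi^*$ is at least $e^{-3}f$. By (3), $c(m;\pi)\le2^me^6/\eta$. As $2\gamma<1$, we obtain $C(\mu,\rho^*)<\infty$.

**The loss.** Let $\varepsilon\le1$. For each $h$, the set $\{y:\mathbf g(y,h)\le2\varepsilon\}$ has length $O(\varepsilon)$. By (1) and the upper density bound, the greedy loss is $O\big(\varepsilon^2\sum_m(2\gamma)^m\big)=O(\varepsilon^2)$.

Conversely, the greedy policy of $Q^*-\varepsilon a$ errs at time $0$ on $\{y:\varepsilon\le G(y,1)<2\varepsilon\}$. This set lies in $[-10,10]$ and has length at least $\varepsilon/4$. The loss is therefore at least $c\varepsilon^2$.

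**The stationary distribution.** Let $y_*\in[-\delta,\delta]$ be the zero of $D(\cdot,0)$. We claim that the cone $|y-y_*|\le3h$ is invariant under $P_\circ^{\pi^*}$. If $|y-y_*|\le h$, either action leads to a distance of at most $2h=3\cdot(2h/3)$. If $h<y-y_*\le3h$, then
$$G(y,h)\ge2h(1-2\delta-\alpha)>0,$$
so the policy moves towards $y_*$ and the new distance is again at most $2h$. The remaining case is symmetric.

On the cone, $\mathbf g\le6(1+\delta)h+2(\delta+\alpha)h\le10h$. A restart lands in the cone with probability above $1/2$, and exact ties have probability zero. By (2), for every $j$,
$$\mathbb P_{\rho^*}\big(0<\mathbf g(X)\le10(2/3)^j\big)\ge\tfrac\eta2\,(2/3)^{j\zeta_0}.$$
This rules out every exponent above $\zeta_0$. $\square$

On this open set, the action-gap theorem of [1] gives at best $O(\varepsilon^{1+\zeta_0})$, while the true order is $\varepsilon^2$. It can thus be loose by almost a full power of $\varepsilon$. The density bound in the proof verifies the discounted margin condition of [2] with exponent $1$, so the example also separates the two forms of the assumption.

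## 5 Conclusion

We asked whether action-gap regularity can be taken for granted when the reward is smooth and typical. For two-action MDPs with $\gamma>1/2$ it cannot. Smooth dynamics with bounded concentrability can eliminate every polynomial speed-up on an open set of rewards, both for greedy policies and, in the local minimax sense, for all learners. For $\gamma<1/2$, almost every constant bonus gives quadratic loss, although the stationary form of the assumption may fail to detect this.

Several questions remain. Our kernels have no transition densities, the dimension in Theorems 1 and 2 depends on $\gamma$ or on $d$ and $\gamma_0$, and we do not claim stability under perturbations of the kernel. The case $\gamma=1/2$ is not covered. We also do not know whether one smooth kernel can force exponent zero, rather than $1/d$, on an open set of rewards and discount factors.
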